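# THE MINIMAX ERROR OF RESIDUAL ADMISSIBLE ESTIMATES WHEN THE OUTLIERS ARE FEW

Claude

*Autonomous unpublished manuscript*

A regression fit is residual admissible if no other fit has smaller ordered absolute residuals. Yohai and Zamar showed that, in the population, this property forces a maximum bias of order $\varepsilon^{1/2}$ under a small fraction $\varepsilon$ of outliers. We ask what it forces in a sample of $n$ good observations and $m=o(n)$ outliers. We assume a fixed number of carriers with a nonsingular second moment matrix, and a smooth, symmetric and strictly unimodal error density. A residual admissible estimate can then be root-$n$ consistent, uniformly over the outliers, if and only if $m=O(n^{1/4}(\log n)^{1/2})$. For larger $m$ the minimax error has exact order $\min\{m^2/(n\log n),(m/n)^{1/2}\}$. One equivariant estimate without tuning constants attains all these rates. A least quantile estimate is asymptotically minimax when $m\gg n^{1/3}(\log n)^{2/3}$. In contrast, at the Gaussian model with $\log n\ll m\ll n^{1/3}(\log n)^{2/3}$, every estimate that minimizes a monotone, nondegenerate residual scale has a maximum error of larger order than the new estimate.

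*AMS subject classification.* 62F35, 62J05.
*Key words and phrases.* Minimax bias, regression, residual admissibility, oscillation of empirical processes.

**1. Introduction.** Many robust regression estimates work by making the absolute residuals small in some overall sense. Examples are the least median of squares and least trimmed squares estimates [Rousseeuw (1984)] and the S-estimates [Rousseeuw and Yohai (1984)]. Yohai and Zamar (1993) isolated their common feature and called it *residual admissibility*: no competing fit has stochastically smaller absolute residuals. They obtained a lower bound $a(\varepsilon)$ for the maximum bias of all such estimates over the $\varepsilon$-contamination neighborhood of Huber (1964). Extending Martin, Yohai and Zamar (1989), they also showed that a least quantile estimate attains the bound when the carriers are elliptical.

The bound is of order $\varepsilon^{1/2}$ near zero, whereas unrestricted estimates can have a bias of order $\varepsilon$ [He and Simpson (1993)]. Yohai and Zamar (1997) made the coefficient of $\varepsilon^{1/2}$ the basis of a local theory. Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007) studied the maximum bias for general carriers and for further families of estimates.

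All these results concern functionals: the sample size is infinite before $\varepsilon$ becomes small. Admissibility, however, has an immediate meaning in a sample. Read literally, the $\varepsilon^{1/2}$ law says that $m$ outliers among $n$ observations cost $(m/n)^{1/2}$. No residual admissible estimate could then remain root-$n$ consistent once $m\to\infty$. How many outliers does it really take?

In this paper we show that the answer is $n^{1/4}(\log n)^{1/2}$, and that the $\varepsilon^{1/2}$ law governs the class only from $n^{1/3}(\log n)^{2/3}$ outliers on. Between these thresholds the minimax error grows like the *square* of the number of outliers.

The reason is that sampling noise protects a fit against its competitors. Consider two fits near the true one, at distance $s$ from each other, and count their absolute residuals below $v$. At some $v$ the first fit is ahead by about $(ns\log(1/s))^{1/2}$ observations, purely by chance. The outliers must make up this deficit before the second fit can dominate the first. For small $s$, the deficit is much larger than the systematic difference $ns^2$ seen by the population theory.

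An estimate that minimizes a residual scale cannot exploit this protection. We prove at the Gaussian model that such estimates keep an error of order at least $(m/n)^{1/2}$ whenever $m\gg\log n$, even if the scale is tuned to $n$ and $m$. Thus the least quantile estimates, which are minimax in the population, miss the optimal rate in their own class when the outliers are few.

Several ingredients come from earlier work. Adding arbitrary points to a sample follows Donoho and Huber (1983), and the lower bound uses the high leverage contamination of Yohai and Zamar (1993). Theorem 3.1 is a regression analogue of Stute's (1982) law for the oscillations of the empirical process, and is proved by the usual methods of that subject. Improving a robust initial fit subject to a constraint goes back to Yohai (1987); see also Maronna and Yohai (2015). Related asymptotics are the cube root rate of the least median of squares without outliers [Kim and Pollard (1990)] and the theory of neighborhoods shrinking at rate $n^{-1/2}$ [Rieder (1994)]. Both of our thresholds lie well below the latter scale.

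Section 2 fixes the notation. Section 3 defines admissibility in a sample and finds the number of outliers needed for one fit to dominate another. Section 4 contains the minimax result, and Section 5 treats estimates that minimize a scale. Proofs are collected in the Appendix.

**2. Basic definitions and notation.** The good observations $(\mathbf x_i,y_i)$, $1\le i\le n$, are i.i.d. and satisfy
$$y_i=\theta_0'\mathbf x_i+u_i,\qquad \mathbf x_i\in R^p,\tag{1}$$
with $p$ fixed. The following assumptions hold throughout.

A1. The error $u$ is independent of $\mathbf x$. Its distribution $F$ has an even density $f$, strictly decreasing on $[0,\infty)$, and $f'$ is continuous and tends to zero at infinity.

A2. The matrix $A=E(\mathbf x\mathbf x')$ is finite and nonsingular.

Errors of estimation are measured by $\|\mathbf t\|=(\mathbf t'A\mathbf t)^{1/2}$. After a change of coordinates we may take $\theta_0=0$ and $A=I$. Put
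$$D(v)=-f'(v),\qquad d=\max_{v\ge0}D(v),\qquad \nu(\mathbf t)=E|\mathbf t'\mathbf x|,\qquad \ell=\min_{\|\mathbf t\|=1}\nu(\mathbf t)>0 .$$

The observed sample $Z$ consists of the good observations and a collection $Z^*$ of $m$ arbitrary points of $R^{p+1}$. Here $m=m(n)\ge1$ and $m/n\to0$. An estimate $\mathbf T$ assigns to each sample a nonempty set of fits, usually a single one. Its *maximum error* is
$$B_n(\mathbf T)=\sup_{Z^*}\ \sup_{\theta\in\mathbf T(Z)}\|\theta\|.\tag{2}$$
This is a function of the good observations. Probabilities are outer probabilities where necessary.

For $0<r\le1/3$ define the increasing function
$$h_n(r)=\max\Big\{ndr^2,\ 2\big(nf(0)\ell\,r\log(1/r)\big)^{1/2}\Big\},\tag{3}$$
and let $b_n$ solve $h_n(b_n)=m$. Put also
$$a_n=\Big(\frac m{nd}\Big)^{1/2},\qquad M_1=n^{1/4}(\log n)^{1/2},\qquad M_2=n^{1/3}(\log n)^{2/3}.$$
Solving the two equations contained in $h_n(b_n)=m$ gives
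$$b_n\asymp\min\Big\{\frac{m^2}{n\log n},\Big(\frac mn\Big)^{1/2}\Big\}.\tag{4}$$
More precisely, $b_n=a_n$ for large $n$ if $m/M_2\to\infty$, while
$$b_n\sim\frac{m^2}{4f(0)\ell\,n\log(n/m^2)}\qquad\text{if } m=o(M_2).\tag{5}$$
In particular, $b_n=O(n^{-1/2})$ if and only if $m=O(M_1)$.

The quantity $a_n$ is the prediction of the population theory. Indeed, with $P_\theta(v)=P(|y-\theta'\mathbf x|\le v)$, the bound of Yohai and Zamar is
$$a(\varepsilon)=\sup\Big\{\|\theta\|:\ \sup_v\,[P_0(v)-P_\theta(v)]\le\varepsilon/(1-\varepsilon)\Big\},$$
and Lemma A.1 gives $a(m/(n+m))\sim a_n$.

**3. Residual admissibility in a sample.** Let $R_1(\theta)\le\dots\le R_{n+m}(\theta)$ be the ordered absolute residuals of the fit $\theta$ in $Z$.

DEFINITION 3.1. Write $\eta\preceq\theta$ if $R_k(\eta)\le R_k(\theta)$ for all $k$. The fit $\theta$ is *admissible* if there is no $\eta\preceq\theta$ for which one of these inequalities is strict. An estimate $\mathbf T$ is *residual admissible* if $\mathbf T(Z)$ contains an admissible fit for every $Z$.

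Any fit can be made admissible by constrained least squares:
$$\mathcal I(\theta)=\arg\min_{\eta\preceq\theta}\ \sum_kR_k^2(\eta).\tag{6}$$

LEMMA 3.1. *The set $\mathcal I(\theta)$ is nonempty and all its elements are admissible.*

We apply (6) to an initial estimate. Call $\mathbf T_0$ a *pilot* if $B_n(\mathbf T_0)=O_P(n^{-1/2}+m/n)$. The next lemma provides one that is regression, scale and affine equivariant and has no tuning constants. It is a sign version of the deepest regression of Rousseeuw and Hubert (1999).

LEMMA 3.2. *The set of minimizers of*
$$U(\theta)=\max_{\mathbf t}\sum_{(\mathbf x,y)\in Z}\operatorname{sign}(y-\theta'\mathbf x)\operatorname{sign}(\mathbf t'\mathbf x)$$
*is a pilot.*

DEFINITION 3.2. The *admissible improvement* of a pilot $\mathbf T_0$ is $\mathbf T^*(Z)=\bigcup_{\theta\in\mathbf T_0(Z)}\mathcal I(\theta)$.

This estimate inherits the equivariance of the pilot, and it requires no knowledge of $m$ or of the model distributions.

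To see how far (6) can move a fit, let $N_\theta(v)$ be the number of *good* observations with $|y_i-\theta'\mathbf x_i|\le v$. For an interval $I\subset[0,\infty)$ put
$$\Delta_I(\theta,\eta)=\sup_{v\in I}\,[N_\theta(v)-N_\eta(v)],$$
and omit the subscript when $I=[0,\infty)$. If $N^Z_\theta$ denotes the corresponding count in $Z$, then $\eta\preceq\theta$ implies $N_\theta\le N^Z_\theta\le N^Z_\eta\le N_\eta+m$. Hence
$$\eta\preceq\theta\quad\Longrightarrow\quad\Delta(\theta,\eta)\le m.\tag{7}$$
Conversely, $\Delta(\theta,\eta)$ outliers that are fitted exactly by $\eta$ and lie far from $\theta$ produce $\eta\preceq\theta$. So $\Delta$ is the number of outliers needed for $\eta$ to dominate $\theta$. Although it is random, it has a deterministic first order approximation.

THEOREM 3.1. *Let $I$ have nonempty interior and let $\delta_n\to0$. With $r=\max\{\|\theta\|,\|\eta\|,n^{-1/2}\}$, put*
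$$\Gamma_I(\theta,\eta)=\sup_{v\in I}\Big\{n(\|\eta\|^2-\|\theta\|^2)D(v)+2\big(nf(v)\,\nu(\eta-\theta)\log(1/r)\big)^{1/2}\Big\}.$$
*Then*
$$\sup_{\|\theta\|,\|\eta\|\le\delta_n}\frac{|\Delta_I(\theta,\eta)-\Gamma_I(\theta,\eta)|}{h_n(r)}\to0\quad\text{in probability}.$$

The first term in $\Gamma_I$ is the population comparison of the two fits. The second is the largest of about $1/r$ nearly independent fluctuations. It is symmetric in $\theta$ and $\eta$, so it protects each fit against the other.

**4. The minimax result.** We begin with the lower bound. It is produced by a single cluster of outliers whose position does not depend on the data.

THEOREM 4.1. *Suppose that $m/M_1\to\infty$. Let $\kappa=1/3$. If $m=o(M_2)$, any $\kappa<1/2$ may be used instead, and if $m/M_2\to\infty$, any $\kappa<1$.*

*There is a nonrandom point, depending on $n$, with the following property. If $Z^*$ consists of $m$ copies of it, then with probability tending to one every $\theta$ with $\|\theta\|\le\kappa b_n$ admits an $\eta\preceq\theta$ such that $R_k(\eta)<R_k(\theta)$ whenever $R_k(\theta)>0$. Consequently, every residual admissible estimate satisfies*
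$$P\{B_n(\mathbf T)\ge\kappa b_n\}\to1 .$$

The admissible improvement of any pilot matches this bound.

THEOREM 4.2. (a) *If $m=O(M_1)$, then $B_n(\mathbf T^*)=O_P(n^{-1/2})$. If $m=o(M_1)$, then moreover*
$$\sup_{Z^*}\ \sup_{\theta\in\mathbf T_0(Z)}\ \sup_{\eta\in\mathcal I(\theta)}\|\eta-\theta\|=o_P(n^{-1/2}).$$
(b) *If $m/M_1\to\infty$, then $B_n(\mathbf T^*)\le(1+o_P(1))\,b_n$.*

Applying Theorem 4.1 along subsequences, we conclude that *a residual admissible estimate with $B_n(\mathbf T)=O_P(n^{-1/2})$ exists if and only if $m=O(M_1)$.* Beyond this threshold the minimax error has the exact order (4).

Part (a) also shows that $\mathbf T^*$ has the limit distribution of its pilot when $m=o(M_1)$. By contrast, Yohai and Zamar (1993) proved that bounded influence functionals are not residual admissible.

Table 1 summarizes the results when $(\mathbf x,u)$ is standard normal. In that case $f(0)\ell=1/\pi$ and $d=(2\pi e)^{-1/2}$.

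TABLE 1
*Asymptotic bounds for the maximum error at the Gaussian model*

| Number of outliers | Lower bound for the class | Upper bound for $\mathbf T^*$ |
|---|---|---|
| $m=O(M_1)$ | — | $O_P(n^{-1/2})$ |
| $M_1\ll m\ll M_2$ | $\dfrac{\pi m^2}{8n\log(n/m^2)}$ | $\dfrac{\pi m^2}{4n\log(n/m^2)}$ |
| $M_2\ll m\ll n$ | $(2\pi e)^{1/4}(m/n)^{1/2}$ | $(2\pi e)^{1/4}(m/n)^{1/2}$ |

In the middle range the two bounds differ by a factor of 2. With one carrier, the lower bound is the exact one.

THEOREM 4.3. *Suppose that $p=1$, $m/M_1\to\infty$ and $m=o(M_2)$. There is a residual admissible estimate, depending on $b_n$, with $B_n(\mathbf T)\le(\frac12+o_P(1))\,b_n$.*

We have not determined the exact constant in this range for $p\ge2$. Nor have we determined it for $m\asymp M_2$, where our bounds differ by a factor of at most 3.

One might suspect that Definition 3.1 is too easy to satisfy, since a fit can escape domination through a few extreme residuals. The rates do not depend on this feature.

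THEOREM 4.4. *Fix $0\le\alpha_1<\alpha_2\le1$, and use only the ranks $\alpha_1(n+m)\le k\le\alpha_2(n+m)$ in Definition 3.1 and in (6). Then Lemma 3.1 and Theorem 4.1 remain true, and $B_n(\mathbf T^*)=O_P(n^{-1/2}+b_n)$.*

**5. Estimates that minimize a residual scale.** Call $S:[0,\infty)^{n+m}\to[0,\infty)$ a *monotone scale* if it is symmetric, nondecreasing in each argument and positively homogeneous of degree one. Call it *nondegenerate* if it is positive whenever at most $p$ arguments vanish. Let
$$\mathbf T_S(Z)=\arg\min_\theta S\big(R_1(\theta),\dots,R_{n+m}(\theta)\big),$$
and assume that the minimum is attained. By Lemma 3.1, $\mathbf T_S$ is residual admissible. This family contains the usual least quantile, least trimmed squares, S- and signed R-estimates.

*Least quantile estimates.* These correspond to $S=R_k$ with $k=\lceil\alpha(n+m)\rceil$. Above the second threshold they keep their minimax property.

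THEOREM 5.1. *Let $v^*$ maximize $D$ and let $\alpha=P_0(v^*)$. If $m/M_2\to\infty$, the least $\alpha$-quantile estimate satisfies $B_n(\mathbf T_\alpha)=(1+o_P(1))\,a_n$. It is therefore asymptotically minimax among residual admissible estimates.*

*General scales.* Below the second threshold, no choice of scale achieves the rate of $\mathbf T^*$ at the Gaussian model, provided that $m\gg\log n$.

THEOREM 5.2. *Suppose that $\mathbf x$ and $u$ are centered normal and that $m/\log n\to\infty$. For any sequence $S=S_n$ of nondegenerate monotone scales and any integer $k\ge1$,*
$$\limsup_{n\to\infty}P\Big\{B_n(\mathbf T_S)\le\frac{a_n}{3k+2}\Big\}\le\frac1{k+1}.$$
*If also $m=o(M_2)$, then $B_n(\mathbf T_S)/B_n(\mathbf T^*)\to\infty$ in probability.*

For example, with $n^{1/4}$ outliers all these estimates have a maximum error of order at least $n^{-3/8}$, while $\mathbf T^*$ is root-$n$ consistent.

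## APPENDIX

Write $\Sigma(\theta,v)=\{(\mathbf x,u):|u-\theta'\mathbf x|\le v\}$, and let $N(E)$ be the number of good observations in a set $E$. The letter $C$ denotes constants that depend only on the model. Lemmas A.1 and A.2 are used throughout.

LEMMA A.1. (a) *As $\theta\to0$, $\ \sup_{v\ge0}|P_\theta(v)-P_0(v)+\|\theta\|^2D(v)|=o(\|\theta\|^2)$.*

(b) *On any compact set of values of $v$ where $D>0$, there is $c>0$ such that $P_0(v)-P_\theta(v)\ge c\min(\|\theta\|^2,1)$ for all $\theta$.*

(c) *For all arguments,*
$$P\{\Sigma(\theta,v)\,\triangle\,\Sigma(\eta,w)\}\le2f(0)\big(\nu(\theta-\eta)+|v-w|\big).$$
*If $\|\theta\|,\|\eta\|\le r$, then also*
$$P\{\Sigma(\theta,v)\,\triangle\,\Sigma(\eta,v)\}\le2f(v)\nu(\theta-\eta)+Cr^2 .$$

PROOF. Let $g(a)=F(v+a)-F(-v+a)$, so that $P_\theta(v)=Eg(\theta'\mathbf x)$. We have $g'(0)=0$ and $g''(0)=-2D(v)$. If $\omega$ is the modulus of continuity of $f'$, which is bounded, Taylor's formula gives
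$$|g(a)-g(0)+a^2D(v)|\le a^2\omega(|a|).$$
Since $E\|\mathbf x\|^2\omega(\|\theta\|\|\mathbf x\|)\to0$ by dominated convergence, (a) follows.

The function $g$ is even and nonincreasing on $[0,\infty)$. Hence $P_{\lambda\theta}(v)$ is nonincreasing in $\lambda\ge0$, and (b) follows from (a).

For (c), fix $\mathbf x$. The symmetric difference is covered by the two intervals that join corresponding endpoints. Each has length at most $|(\theta-\eta)'\mathbf x|+|v-w|$. The density on these intervals is at most $f(0)$, and in the second case it is at most $f(v)+dr\|\mathbf x\|$. Now take expectations. □

Let $\mathcal C$ be the class of sets formed by Boolean operations from four open or closed half-spaces of $R^{p+1}$ and one set $\{\|\mathbf x\|>L\}$, with $L$ arbitrary. This is a Vapnik–Chervonenkis class.

The next lemma records two standard facts. The first follows from the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. The second follows from the central limit theorem of Dudley (1978).

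LEMMA A.2. (a) *With probability tending to one, for all $E\in\mathcal C$,*
$$|N(E)-nP(E)|\le C\big\{(nP(E)\log n)^{1/2}+\log n\big\}.$$
(b) $\sup_{E\in\mathcal C}|N(E)-nP(E)|=O_P(n^{1/2})$.

PROOF OF LEMMA 3.1. Fixing the signs of the residuals and the order of their absolute values divides $R^p$ into finitely many closed polyhedra. On each of them the constraints in (6) are linear, and the objective is a nonnegative quadratic function. Such a function attains its infimum on a nonempty polyhedron [Frank and Wolfe (1956)]. Since $\theta$ is feasible, the minimum in (6) is attained. A strict improvement of a minimizer would be feasible and would have a smaller sum of squares, so every minimizer is admissible. □

PROOF OF LEMMA 3.2. The function $U$ takes finitely many values, so it has a minimizer. By Lemma A.2(b), the sum over the good observations differs from its mean by at most $\xi_n=O_P(n^{1/2})$, uniformly in $\theta$ and $\mathbf t$. At $\theta=0$ the mean vanishes, so $U(0)\le\xi_n+m$.

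For $\mathbf t=-\theta$ the mean is $nE[2F(|\theta'\mathbf x|)-1]$. The function $2F-1$ is concave on $[0,\infty)$, and $E[2F(|\mathbf e'\mathbf x|)-1]$ is continuous and positive on the unit sphere. Hence the mean is at least $cn\min(\|\theta\|,1)$ for some $c>0$. Every minimizer therefore satisfies $cn\min(\|\theta\|,1)\le2\xi_n+2m$. □

To prove Theorem 3.1, define
$$W(\theta,\eta,v)=N_\theta(v)-N_\eta(v)-n[P_\theta(v)-P_\eta(v)]$$
and
$$q=(nr\log n)^{1/2},\qquad\sigma(v)=2\big(nf(v)\nu(\theta-\eta)\log(1/r)\big)^{1/2}.$$
We have $\nu(\mathbf t)\le\|\mathbf t\|$. So, on the event in Lemma A.2(a), Lemma A.1(c) gives
$$|W(\theta,\eta,v)|\le Cq\qquad\text{for all }r\ge n^{-1/2},\ \ \|\theta\|,\|\eta\|\le r,\ \ v\ge0.\tag{8}$$
On the same event, moving each of $\theta,\eta,v$ by at most $\tau r$ changes $W$ by at most
$$C\tau^{1/2}q+C\log n.\tag{9}$$

LEMMA A.3. *Fix $\gamma>0$ and $0<v_1<v_2$. With probability tending to one, the following hold for all $r\in[n^{-1/2},n^{-1/4}]$ and all $\|\theta\|,\|\eta\|\le r$:*

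(i) *$W(\theta,\eta,v)\le\sigma(v)+\gamma q$ for all $v\ge0$;*

(ii) $\sup_{v_1\le v\le v_2}W(\theta,\eta,v)\ge\sigma(v_2)-\gamma q$.

PROOF. Fix $0<\tau<1$. It suffices to prove both statements with $C\tau^{1/2}q$ in place of $\gamma q$, where $C$ does not depend on $\tau$. We work on the event in Lemma A.2(a), and note that $\log n=o(q)$.

Rounding $r$ up to a power of 2 changes $\sigma$ by $o(q)$ and $q$ by a bounded factor. So we need only consider $O(\log n)$ values of $r$, all in $[n^{-1/2},2n^{-1/4}]$. By (9) and the inequality $|a^{1/2}-b^{1/2}|\le|a-b|^{1/2}$, we may also restrict $\theta$ and $\eta$ to a $\tau r$-net of the ball of radius $r$. The size of this net depends only on $\tau$ and $p$. Write $\nu=\nu(\theta-\eta)\le2r$.

To prove (i), choose $V$ with $f(V)\le\tau$. For $v\ge V$, Lemmas A.1(c) and A.2(a) give $|W|\le C\tau^{1/2}q$. For $v\le V$, (9) allows us to restrict $v$ to the $O(1/r)$ multiples of $\tau r$.

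At each such point, $W$ is a sum of $n$ independent centered variables bounded by 2. Its variance is at most $2nf(v)\nu+o(nr)$. Put $t=\sigma(v)+\tau^{1/2}q$. Then $t=o(nr)$ and $t^2\ge(4nf(v)\nu+\tau nr)\log(1/r)$. By Bernstein's inequality,
$$P(W>t)\le\exp\Big\{-\frac{4nf(v)\nu+\tau nr}{4nf(v)\nu+o(nr)}\,\log(1/r)\Big\}\le r^{1+c}$$
for large $n$, with $c=c(\tau)>0$. Summing over all the points gives $O(n^{-c/4}\log n)$, which proves (i).

We turn to (ii). If $\nu\le\tau r$, both $|W|$ and $\sigma$ are at most $C\tau^{1/2}q$, and there is nothing to prove. Assume $\nu>\tau r$. Choose $L$ with $E\|\mathbf x\|1\{\|\mathbf x\|>L\}\le\tau/4$. Then
$$\nu_L=E|(\theta-\eta)'\mathbf x|\,1\{\|\mathbf x\|\le L\}\ \ge\ \nu-\tau r/2\ \ge\ \tau r/2 .$$
The part of $\Sigma(\theta,v)\,\triangle\,\Sigma(\eta,v)$ where $\|\mathbf x\|>L$ has probability at most $f(0)\tau r$. By Lemma A.2(a), its contribution to $W$ is at most $C\tau^{1/2}q$ in absolute value.

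Take points $w_1,\dots,w_J$ of $[v_1,v_2]$ spaced $3Lr$ apart, with $J\ge c'/r$ for some $c'>0$. Let
$$E_j^+=\{\|\mathbf x\|\le L\}\cap\big(\Sigma(\theta,w_j)\setminus\Sigma(\eta,w_j)\big),$$
and define $E_j^-$ by exchanging $\theta$ and $\eta$. On $E_j^\pm$ we have $\big||u|-w_j\big|\le Lr$, so these $2J$ sets are disjoint.

Once $Lr<v_1$, the section of $E_j^\pm$ at a point with $\|\mathbf x\|\le L$ is an interval of length $|(\theta-\eta)'\mathbf x|$. On this interval the density is $f(w_j)+O(r)$. Hence, uniformly,
$$\lambda_j^\pm=nP(E_j^\pm)=nf(w_j)\nu_L(1+o(1)),$$
and these means are at least of order $n^{1/2}$.

Put $z=((1-\tau)\log(1/r))^{1/2}$, and let $G_j$ be the event that
$$N(E_j^+)\ge\lambda_j^++z(\lambda_j^+)^{1/2}\quad\text{and}\quad N(E_j^-)\le\lambda_j^--z(\lambda_j^-)^{1/2}.$$
Suppose first that the sample size is Poisson with mean $n$. Then the $2J$ counts are independent Poisson variables. Since $z\asymp(\log n)^{1/2}$, Stirling's formula shows that each of the two inequalities has probability $\exp\{-z^2(1+o(1))/2\}$. Thus $P(G_j)\ge r^{1-\tau/2}$ for large $n$, and the probability that no $G_j$ occurs is at most $\exp(-c'r^{-\tau/2})$.

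Conditioning the sample size to equal $n$ multiplies this bound by $O(n^{1/2})$. Since $r\le2n^{-1/4}$, the sum over the nets and over the values of $r$ still tends to zero. Finally, on $G_j$,
$$W(\theta,\eta,w_j)\ge z\big\{(\lambda_j^+)^{1/2}+(\lambda_j^-)^{1/2}\big\}-C\tau^{1/2}q\ge\sigma(v_2)-C\tau^{1/2}q,$$
because $f(w_j)\ge f(v_2)$. This proves (ii). □

PROOF OF THEOREM 3.1. By Lemma A.1(a), uniformly in $v$ and in $\|\theta\|,\|\eta\|\le\delta_n$,
$$N_\theta(v)-N_\eta(v)=n(\|\eta\|^2-\|\theta\|^2)D(v)+W(\theta,\eta,v)+o(nr^2).\tag{10}$$
If $r>n^{-1/4}$, then $q=o(nr^2)$. By (8), both $W$ and $\sigma$ are then negligible, and the result follows.

If $r\le n^{-1/4}$, then $nr^2+q\le Ch_n(r)$, and Lemma A.3(i) gives the upper bound for $\Delta_I$. For the lower bound, fix $\tau>0$. The functions $f$ and $D$ are bounded and continuous. So there are finitely many intervals $[v_1,v_2]\subset I$, with $0<v_1<v_2$, having the following property: for every $v\in I$, one of them satisfies
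$$|f(v)-f(w)|+|D(v)-D(w)|\le\tau\qquad\text{for all }w\in[v_1,v_2].$$
Apply Lemma A.3(ii) to each of these intervals. With (10), this gives
$$\Delta_I\ge\Gamma_I-(C\tau^{1/2}+C\tau+o_P(1))\,h_n(r).$$
Since $\tau$ is arbitrary, the theorem follows. □

PROOF OF THEOREM 4.1. Take $\bar\kappa=0.35$ in the general case. In the two special cases, take $\bar\kappa\in(\kappa,1/2)$ and $\bar\kappa\in(\kappa,1)$, respectively. Put $b=\bar\kappa b_n$, and let $\mathbf e$ be a unit vector with $\nu(\mathbf e)=\ell$. For $\|\theta\|\le\kappa b_n$ define
$$\eta=\theta+(b-\mathbf e'\theta)\mathbf e .$$
Then
$$0\le\|\eta\|^2-\|\theta\|^2\le b^2,\qquad b\le\|\eta\|\le2^{1/2}b,\qquad\nu(\eta-\theta)\le2b\ell .$$

Let $\lambda_1m$ and $\lambda_2m$ be the two terms in the maximum defining $h_n(b_n)$, so that $\lambda_1,\lambda_2\le1$. Theorem 3.1 gives, uniformly in $\theta$,
$$\Delta(\theta,\eta)\le\big\{\bar\kappa^2\lambda_1+(2\bar\kappa)^{1/2}\lambda_2+o_P(1)\big\}\,m .$$
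In the general case, $\bar\kappa^2+(2\bar\kappa)^{1/2}<1$. If $m=o(M_2)$ then $\lambda_1\to0$, and if $m/M_2\to\infty$ then $\lambda_2\to0$. So in all cases, with probability tending to one,
$$\Delta(\theta,\eta)\le m-p-1\qquad\text{for all }\|\theta\|\le\kappa b_n.\tag{11}$$

Choose nonrandom numbers $L_n$ so large that $K_n=L_n(\bar\kappa-\kappa)b_n$ exceeds $\max_i(|u_i|+\|\mathbf x_i\|)$ with probability tending to one. Place the outliers at $(L_n\mathbf e,L_nb)$. Their residuals are zero under $\eta$ and at least $K_n$ under $\theta$. All good absolute residuals are below $K_n$ under both fits.

Almost surely, no fit has $p+2$ equal good absolute residuals. Otherwise $p+2$ of the errors would lie in one of finitely many subspaces of dimension at most $p+1$ determined by the carriers.

Now let $v=R_k(\theta)$. If $v\ge K_n$, then $R_k(\eta)<v$. If $v=0$, then $k\le p+1\le m$, and so $R_k(\eta)=0$. If $0<v<K_n$, then $N_\theta(v-)\ge k-p-1$, and (11) gives
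$$N^Z_\eta(v-)=N_\eta(v-)+m\ge N_\theta(v-)+p+1\ge k .$$
Thus $R_k(\eta)<v$ in this case too. □

The next lemma is needed for Theorems 4.2, 4.3 and 4.4.

LEMMA A.4. *Let $\rho_n\to0$, with $\rho_n\ge n^{-1/2}$ and $m=O(h_n(\rho_n))$, and let $I$ have nonempty interior. There is a constant $K$ such that, with probability tending to one, the conditions $\|\theta\|\le\rho_n$ and $\Delta_I(\theta,\eta)\le m$ imply $\|\eta\|\le K\rho_n$. If $I=[0,\infty)$, then also, uniformly over such pairs,*
$$nd(\|\eta\|^2-\|\theta\|^2)\le m+o_P(h_n(\rho_n)),\tag{12}$$
$$2\big(nf(0)\ell\,\|\eta-\theta\|\log(1/\rho_n)\big)^{1/2}\le m+o_P(h_n(\rho_n)).\tag{13}$$

PROOF. Since $f$ is strictly decreasing, there is $v\in I$ with $D(v)>0$. By Lemmas A.1 and A.2(a), with probability tending to one,
$$cn\min(\|\eta\|^2,1)\le m+Cn\rho_n^2+C(n\log n)^{1/2}.$$
Hence $\|\eta\|\le\delta_n$ for a nonrandom sequence $\delta_n\to0$, and Theorem 3.1 applies.

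Suppose that $\|\eta\|\ge2\rho_n$. Then $r=\|\eta\|$, $\|\eta\|^2-\|\theta\|^2\ge3r^2/4$ and $\nu(\eta-\theta)\ge\ell r/2$. Evaluating at $v$ gives $\Gamma_I\ge c'h_n(r)$, with $c'>0$ depending on $v$. Therefore $h_n(r)\le2m/c'=O(h_n(\rho_n))$. The function $h_n$ is increasing, and $h_n(K\rho_n)\ge(K^{1/2}+o(1))h_n(\rho_n)$ for each fixed $K\ge1$. This proves the first assertion.

It follows that $h_n(r)=O(h_n(\rho_n))$ and $\log(1/r)\ge(1-o(1))\log(1/\rho_n)$. To obtain (12), evaluate the expression in $\Gamma$ at a maximizer of $D$. To obtain (13), evaluate it at $v=0$, where $D$ vanishes. □

PROOF OF THEOREM 4.2. By (7), Lemma A.4 applies to the pairs $\theta\in\mathbf T_0(Z)$, $\eta\in\mathcal I(\theta)$, simultaneously for all $Z^*$.

For (a), we have $B_n(\mathbf T_0)=O_P(n^{-1/2})$. Take $\rho_n=K'n^{-1/2}$, with $K'$ so large that $B_n(\mathbf T_0)\le\rho_n$ with probability as close to one as we wish. Since $h_n(\rho_n)\asymp M_1$, the lemma gives $B_n(\mathbf T^*)=O_P(n^{-1/2})$. If $m=o(M_1)$, then (13) yields
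$$\|\eta-\theta\|=o_P\big(M_1^2/(n\log n)\big)=o_P(n^{-1/2}).$$

For (b), (4) shows that $B_n(\mathbf T_0)=o_P(b_n)$. Take $\rho_n=b_n$. One of the two terms in $h_n(b_n)$ equals $m$. If it is the first, (12) gives $\|\eta\|^2\le\|\theta\|^2+(1+o_P(1))b_n^2$. If it is the second, (13) gives $\|\eta-\theta\|\le(1+o_P(1))b_n$. In either case $\|\eta\|\le(1+o_P(1))b_n$. □

PROOF OF THEOREM 4.3. With probability tending to one, some good carrier is nonzero, and then the residual sum of squares in $Z$ is strictly convex. Let $\theta$ be a value of a pilot. Put $s=1$ if the least squares fit in $Z$ is at least $\theta$, and $s=-1$ otherwise. Define $\bar\theta=\theta-sb_n/2$, and take any $\eta\in\mathcal I(\bar\theta)$ as the estimate.

The sum of squares at $\eta$ does not exceed that at $\bar\theta$, so convexity gives $s(\eta-\bar\theta)\ge0$. Since $m=o(M_2)$, (13) with $\rho_n=b_n$ gives $|\eta-\bar\theta|\le(1+o_P(1))b_n$. Therefore $|\eta-\theta|\le(\frac12+o_P(1))b_n$. Finally, $|\theta|=o_P(b_n)$, and all these bounds are uniform in $Z^*$. □

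PROOF OF THEOREM 4.4. The proof of Lemma 3.1 is unchanged. The improvement constructed in Theorem 4.1 is strict at every rank above $p+1$, so that theorem also persists.

For the upper bound, take $\rho_n=K'(n^{-1/2}+b_n)$ with $K'$ large. By (4), $B_n(\mathbf T_0)\le\rho_n$ with probability as close to one as we wish. Choose a compact interval $I$ with nonempty interior on which $\alpha_1<P_0(v)<\alpha_2$.

By Lemmas A.1(a) and A.2(b), with probability tending to one the rank $k=N_\theta^Z(v)$ is among those compared, for all $Z^*$, all $v\in I$ and all $\|\theta\|\le\rho_n$. If $\eta\preceq\theta$ in the new sense, then $R_k(\eta)\le R_k(\theta)\le v$, and so $N^Z_\eta(v)\ge N^Z_\theta(v)$. Thus $\Delta_I(\theta,\eta)\le m$, and Lemma A.4 completes the proof. □

PROOF OF THEOREM 5.1. A minimizer exists by the polyhedral argument of Lemma 3.1, and the lower bound is contained in Theorem 4.1.

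Let $\eta$ be a minimizer and put $\hat v=R_k(0)$. Since $P_0$ is strictly increasing and $m=o(n)$, we have $\hat v\to v^*$ in probability, uniformly in $Z^*$. The $|u_i|$ are almost surely distinct, so $N_0(\hat v)\le k$. Also $R_k(\eta)\le\hat v$, so $N_\eta(\hat v)\ge k-m$. Hence
$$N_0(\hat v)-N_\eta(\hat v)\le m .$$
Lemmas A.1(b) and A.2 give $\|\eta\|=o_P(1)$. If $\|\eta\|\ge a_n$, then (8) and (10) give
$$nd\|\eta\|^2(1+o_P(1))\le m+C(n\|\eta\|\log n)^{1/2}.$$
The last term is $o(n\|\eta\|^2)$, because $m/M_2\to\infty$ implies $na_n^3/\log n\to\infty$. Therefore $\|\eta\|\le(1+o_P(1))a_n$. □

PROOF OF THEOREM 5.2. By homogeneity we may assume that $\mathbf z_i=(\mathbf x_i,u_i)$ is standard normal in $R^{p+1}$. For a unit vector $\mathbf w$, let $V(\mathbf w)=(|\mathbf w'\mathbf z_i|)_{i\le n}$, and let $\bar V(\mathbf w)$ be twice its largest coordinate. Put
$$Q(\mathbf w)=S\big(V(\mathbf w),\bar V(\mathbf w),\dots,\bar V(\mathbf w)\big).$$
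With $\mathbf w(\theta)=(-\theta,1)/(1+\|\theta\|^2)^{1/2}$, the good absolute residuals of $\theta$ are $(1+\|\theta\|^2)^{1/2}V(\mathbf w(\theta))$.

We first use the rotation invariance of the law of $Q$. Let $\tan\psi=a_n/(3k+2)$, and let $\mathcal K_0$ be the spherical cap of angular radius $\psi$ about $\mathbf w(0)$. Let $\mathcal K_j$ be its image under rotation through the angle $3j\psi$ in a fixed plane containing $\mathbf w(0)$.

The sequence $Y_j=\inf_{\mathcal K_j}Q$ is stationary. The events
$$\{Y_j<Y_i\text{ for all }0<|i-j|\le k\},\qquad j=0,\dots,k,$$
are disjoint and equally likely. Hence, with probability at least $k/(k+1)$,
$$Y_j\le Y_0\quad\text{for some }0<|j|\le k.\tag{14}$$
Moreover, $Y_0>0$ almost surely. Indeed, any $p+1$ of the $\mathbf z_i$ are linearly independent, so the $(p+1)$st smallest coordinate of $V(\mathbf w)$ is bounded away from zero on the sphere, and $S$ is nondegenerate.

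Next we find how much $m$ exactly fitted points reduce the scale. Fix $\beta$ with $((3k+1)/(3k+2))^2<\beta<1$, and put $\lambda=\exp(-\beta a_n^2/2)$. For the normal density, $tf(t)=D(t)\le d$. So, for all $\mathbf w$ and $v>0$,
$$P(\lambda v\le|\mathbf w'\mathbf z|\le v)\le2d\log(1/\lambda)=\beta m/n .$$
Since $m/\log n\to\infty$, Lemma A.2(a) shows that, with probability tending to one, no interval $[\lambda v,v]$ contains more than $m$ coordinates of any $V(\mathbf w)$.

The ordered coordinates then satisfy $V_{(i-m)}\le\lambda V_{(i)}$ for $m<i\le n$. Also $V_{(n)}\le\lambda\bar V$ for large $n$. By monotonicity and homogeneity,
$$S\big(V(\mathbf w),0,\dots,0\big)\le\lambda Q(\mathbf w)\qquad\text{for all }\mathbf w.\tag{15}$$

Suppose now that (14) and (15) hold. Every point of $\mathcal K_j$ has the form $\mathbf w(\eta)$, with $\tan2\psi\le\|\eta\|\le\tan((3k+1)\psi)$. By the choice of $\beta$, for large $n$ all these $\eta$ satisfy
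$$\lambda(1+\|\eta\|^2)^{1/2}\le\mu_n$$
for some $\mu_n<1$. Since $Y_j\le Y_0$ and $Y_0>0$, one of them has $\mu_nQ(\mathbf w(\eta))<Y_0$.

Place the outliers at $(L\eta,L\|\eta\|^2)$. They are fitted exactly by $\eta$, so by (15) the scale at $\eta$ is less than $Y_0$. If $\|\theta\|\le\tan\psi$, the outliers have residuals at least $L\|\eta\|(\|\eta\|-\tan\psi)$. For large $L$ this exceeds $2\max_i\|\mathbf z_i\|$, and the scale at $\theta$ is then at least $Q(\mathbf w(\theta))\ge Y_0$.

Thus no minimizer has norm at most $\tan\psi=a_n/(3k+2)$, which proves the first assertion. The second follows because $k$ is arbitrary and, when $m\to\infty$ and $m=o(M_2)$, Theorem 4.2 and (4) give $B_n(\mathbf T^*)=o_P(a_n)$. □
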